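# Sharp Sample Sizes for Threshold Networks with and without Equivalences

Claude

*Autonomous unpublished manuscript*

We bound the number of examples after which every state of a feedforward threshold network that fits the sample has error less than $\varepsilon$. The network may have several outputs and shared weights. A shared weight contributes at most one, and an unshared weight at most one half, to the coefficient of $\varepsilon^{-1}\log(1/\varepsilon)$. Without sharing, this is a quarter of the coefficient of Shawe-Taylor (1995) and half of what the growth function gives. The coefficient is determined exactly for multilayer perceptrons, with or without a convolutional first layer. For a large family of perceptrons we show that no training algorithm can improve on it. The proof extends the upper bound theorem for polytopes to networks.

## 1. INTRODUCTION

We continue the study of sample sizes for threshold networks begun by Baum and Haussler (1989). Shawe-Taylor (1995) sharpened their bound and extended it to networks in which groups of weights are forced to be equal. Suppose there are $W$ weight classes and $N$ computational nodes in $n$ classes, and put $D=W-n$. His main theorem states that, with probability at least $1-\delta$, a network which fits

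$$m\geqslant\frac1{\varepsilon(1-\sqrt\varepsilon)}\left[\log\frac{1.3\times2^n}{\delta}+2D\log\frac{6\sqrt N}{\varepsilon}\right]\tag{1}$$

random examples has error less than $\varepsilon$. The coefficient of $\varepsilon^{-1}\log(1/\varepsilon)$ here is $2D$. When a fraction $(1-\gamma)\varepsilon$ of the sample may be misclassified, his coefficient is $6D/\gamma^2$.

These bounds use the fact that the growth function is $O(m^D)$. The argument of Komlós *et al.* (1992) reduces $2D$ to $D$ on the same hypothesis. The growth function can give no more, since the class of all sets of at most $D$ points requires the coefficient $D$.

We show that networks do better. If $D_s$ of the $D$ weight classes enter nodes which share their weights with other nodes, and $D_u=D-D_s$, then the coefficient is at most

$$\kappa=D_s+\lfloor D_u/2\rfloor .$$

Moreover, only nodes connected to the inputs need be counted. For a multilayer perceptron with $d$ inputs and $k$ nodes in the first hidden layer, the coefficient is exactly $\lfloor dk/2\rfloor$. If these nodes are replaced by $k$ convolutional filters of width $d$, it is exactly $dk$.

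The factor $\log(1/\varepsilon)$ can be avoided by predictors from outside the hypothesis space, such as majority votes (Hanneke, 2016; Rawal and Zhivotovskiy, 2026; see Pabbaraju, 2026, for many labels). For a single node it is avoided by the support vector machine (Bousquet *et al.*, 2020). Those results do not bound the error of an arbitrary trained network. For most perceptrons with two or more hidden layers we prove that every algorithm which returns weights for the given network needs the logarithm, with the same coefficient $\lfloor dk/2\rfloor$.

The main step is to count the ways in which a network can make few errors. Without sharing, their number is at most about the square root of the usual growth bound. For one node this follows from the upper bound theorem (McMullen, 1970) and the sampling method of Clarkson and Shor (1989). The closest other result is the bound $O(m^{\lfloor D/2\rfloor})$ of Boissonnat *et al.* (1998) on the complexity of a union of $m$ equal axis-parallel cubes in $\mathbb R^D$, which corresponds to nodes with one weight each. From that paper and Tagansky (1996) we take the idea of deleting a constraint and passing repeated charges to vertices at which one object is met twice. We also use the reversal of the objective from Seidel (1995), and a recurrence of the kind in Aronov *et al.* (1994). Counting only small sets is familiar from the theory of $\varepsilon$-nets (Chan *et al.*, 2012).

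Section 2 defines the networks and states the results. Section 3 reduces generalisation to a weighted growth function, which is bounded in Section 4. The main results are proved in Section 5, and Section 6 lists some open questions.

## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Equivalence and Layered Networks*

We use the following description of an equivalence network $\mathcal N$ (Shawe-Taylor, 1995, Lemma 2.4 and Section 4). Its $N$ computational nodes fall into classes $C_1,\dots,C_n$. A node of $C_i$ receives connections only from inputs and from earlier classes. The nodes of $C_i$ have a common weight vector $w_i\in\mathbb R^{n_i}$ and a common threshold weight $\tau_i$. Such a node outputs $1$ if $a\cdot w_i+\tau_i>0$ and $0$ otherwise, where $a\in\mathbb R^{n_i}$ lists the sums of its incoming values over each weight class. Thus $D=\sum n_i=W-n$. Some nodes are designated as outputs, and an example is misclassified if any output is wrong.

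**DEFINITION 2.1.** A class is *shared* if it has at least two nodes, and *unshared* otherwise. Let $D_s$ and $D_u$ be the sums of the $n_i$ over the shared and unshared classes, and let $\kappa=D_s+\lfloor D_u/2\rfloor$. Define $\kappa^*\leqslant\kappa$ in the same way, counting only classes that receive a connection from a non-threshold input.

An ordinary threshold network has $\kappa=\lfloor(W-N)/2\rfloor$.

**DEFINITION 2.2.** In a *layered network of type* $(d,k;d',k')$ only the first layer is connected to the inputs. It has two parts, either of which may be absent:

- $k$ unshared nodes, each connected to the same $d$ inputs;
- $k'$ *filters*, that is, shared classes with $d'$ weights each. Every filter has one node for each member of a common list of windows of $d'$ further inputs, and two of the windows are disjoint.

The later layers are fully connected, have no sharing, and end in a single output.

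Such a network has $\kappa^*=d'k'+\lfloor dk/2\rfloor$. When $k'=0$ it is a *multilayer perceptron*.

### 2.2. *Main Results*

Logarithms are natural. Let $0<\varepsilon,\delta<1$ and $0<\gamma\leqslant1$. Call a sample size $m$ *sufficient* if, for every distribution of labelled examples, the following holds with probability at least $1-\delta$: every weight assignment that misclassifies at most $(1-\gamma)\varepsilon m$ of $m$ independent examples has error less than $\varepsilon$. The case $\gamma=1$ is that of (1). Let $m_{\mathcal N}(\varepsilon,\delta,\gamma)$ be the least size from which on all sizes are sufficient. Put

$$\psi=\gamma+(1-\gamma)\log(1-\gamma).$$

Then $\gamma^2/2\leqslant\psi\leqslant\gamma$, and $\psi=1$ when $\gamma=1$.

**THEOREM 2.3.** *Let $\mathcal N$ be an equivalence network with $\kappa\geqslant1$, and put*

$$L=\kappa\log\frac1\varepsilon+D_s\log N+\log\frac{2^n}\delta .$$

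*Then a sample of size $m$ is sufficient whenever*

$$m\geqslant\frac1{\psi\varepsilon}\left[L+36D\log\frac{L+18D}{\psi}\right].$$

The second term grows only as $\log\log(1/\varepsilon)$. It also contains a term of order $D\log D$, which cannot be dispensed with in general (Maass, 1994; Ehrenfeucht *et al.*, 1989). For ordinary networks, $\gamma=1$ and fixed $\delta$, the theorem improves on (1) once $\varepsilon$ is below a fixed power of $1/W$. The constant $36$ has not been optimised, and for larger $\varepsilon$ the bound (1) may be the smaller.

**THEOREM 2.4.** *For every equivalence network and all fixed $\delta$ and $\gamma$,*

$$m_{\mathcal N}(\varepsilon,\delta,\gamma)\leqslant\frac{\kappa^*+o(1)}{\psi\varepsilon}\log\frac1\varepsilon\qquad(\varepsilon\to0).$$

*Equality holds for every layered network, even if the labels are required to come from a state of the network.*

**THEOREM 2.5.** *Let $\mathcal N$ be a multilayer perceptron with $d\geqslant2$ inputs, a first hidden layer of $k\geqslant3$ nodes and a second hidden layer of at least $k$ nodes. Fix $\eta>0$. For any algorithm, possibly randomised, that returns weights for $\mathcal N$ from*

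$$m\leqslant(1-\eta)\frac{\lfloor dk/2\rfloor}{\varepsilon}\log\frac1\varepsilon$$

*examples, there are a distribution and a target computed by $\mathcal N$ for which its error exceeds $\varepsilon$ with probability $1-o(1)$ as $\varepsilon\to0$.*

For these networks, therefore, any method of fitting the sample is optimal to first order among all training algorithms.

## 3. THEORETICAL BACKGROUND

### 3.1. *Definitions and Previous Results*

We make the usual measurability assumptions. Given $M$ labelled examples, the *error set* of a hypothesis is the set of positions at which it is wrong. The *weighted growth function* of a hypothesis space $H$ is

$$B_H(M,p)=\max\sum_E(1-p)^{|E|},$$

where the maximum is over samples of length $M$ and the sum is over the distinct error sets. At $p=0$ this is the ordinary growth function.

We require four known facts.

(F1) A binomial variable with mean $\lambda$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980).

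(F2) The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than with replacement (Hoeffding, 1963).

(F3) Multinomial counts $Y_i$ satisfy $\Pr(Y_i>y\text{ for all }i\in I)\leqslant\prod_{i\in I}\Pr(Y_i>y)$, and likewise with $\leqslant$ in place of $>$ (Joag-Dev and Proschan, 1983).

(F4) A closed connected subset of Euclidean space is convex if each of its points has a convex relative neighbourhood (Tietze, 1928; Nakajima, 1928).

### 3.2. *Generalisation from Weighted Growth*

The next result adapts the long second sample of Anthony *et al.* (1990) and Komlós *et al.* (1992).

**THEOREM 3.1.** *Let $T=\lceil\varepsilon m\rceil+1$ and $p=\gamma/(2T^2)$. The probability that some hypothesis in $H$ with error at least $\varepsilon$ misclassifies at most $(1-\gamma)\varepsilon m$ of $m$ examples is at most*

$$2e^2B_H(mT,p)\,e^{-\psi\varepsilon m}.$$

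*Proof.* Draw $m(T-1)$ further examples. If such a hypothesis exists, then by (F1) it misclassifies at least $s=\lfloor\varepsilon m(T-1)\rfloor$ of them with probability at least $1/2$.

Fix the $mT$ examples and permute them at random. Let $E$ be an error set with $|E|\geqslant s$, and let $Y$ count its members among the first $m$. By (F2), $\mathbb E(1-\gamma)^Y\leqslant e^{-\gamma|E|/T}$, the case $\gamma=1$ being a limit. Since $s/T\geqslant\varepsilon m-1$, Markov's inequality gives

$$\Pr\big(Y\leqslant(1-\gamma)\varepsilon m\big)\leqslant e^{-\psi\varepsilon m+\gamma\varepsilon m-\gamma|E|/T}\leqslant e^{1-\psi\varepsilon m}e^{-\gamma(|E|-s)/T}.$$

As $s\leqslant T^2$ and $e^{-2p}\leqslant1-p$, the last factor is at most $e^{-\gamma(|E|-s)/T^2}\leqslant e(1-p)^{|E|}$. Summing over $E$ and doubling gives the result. ∎

## 4. THE WEIGHTED GROWTH FUNCTION FOR EQUIVALENCE NETWORKS

**THEOREM 4.1.** *For an equivalence network $\mathcal N$, for $M\geqslant D\geqslant1$ and $0<p<1$,*

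$$B_{\mathcal N}(M,p)\leqslant2^{n+1}N^{D_s}M^{\kappa}\left(\frac{(5D)^{10}\log^3(eM)}{p}\right)^{D}.$$

In particular, a fixed network has $O(s^DM^\kappa\log^{3D}M)$ error sets of size at most $s$, for $s\geqslant1$. To see this, take $p=1/(s+1)$.

### 4.1. *Test Systems*

It is convenient to work more abstractly. A *test system* has node classes $C_i$ as before, each with a *block* $\mathbb R^{n_i}$ of parameters, $n_i\geqslant1$, and has $M$ examples. For each example, each node of $C_i$, and each assignment of outputs to the earlier classes, there is a *test*, which is an affine function on block $i$. Each example also declares every output vector in $\{0,1\}^N$ to be *accepting* or *rejecting*.

At a parameter where no test vanishes, an example computes an output vector class by class from the signs of its tests. The examples that reject form an error set.

**PROPOSITION 4.2.** *For a test system with $M\geqslant D\geqslant 1$, the sum $\sum_E(1-p)^{|E|}$ is at most $2^{-n}$ times the bound of Theorem 4.1.*

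*Proof of Theorem 4.1.* Fix a sample. Lowering the $\tau_i$ slightly changes no node's output on it. We may thereby make all the $\tau_i$ nonzero, as well as all the finitely many possible sums $a\cdot w_i+\tau_i$. After scaling, $\tau_i=\pm1$. Each of the $2^n$ choices of signs gives a test system, any class with $n_i=0$ being now constant and omitted. Apply Proposition 4.2 to each. ∎

The rest of the section proves the proposition. We begin with some normalisations.

Choose a parameter witnessing each error set, and in each block a simplex containing the witnesses in its interior. Regard each facet as an extra *boundary example*, having a single test and accepting on the inner side.

Perturb all the tests independently, so slightly that the witnesses keep their error sets. We may then assume that any $n_i$ tests of block $i$ have exactly one common zero, and that no $n_i+1$ have any.

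Let $\mathbb R^{D_u}$ be the product of the unshared blocks. Fix a linear function $\phi$ on it which is not constant on any positive-dimensional flat defined by the vanishing of tests.

A *sample* $S$ now means a subset of the $M$ examples. The boundary examples are present in every sample, but they are not counted in $|S|$ and are never the example denoted by $x$. We write $S-x$ for $S$ with $x$ deleted, and $S^x$ for $S$ with the accepting and rejecting vectors of $x$ interchanged.

### 4.2. *Marked Vertices*

A *corner* $\zeta$ consists, for each shared block $i$, of $n_i$ tests of that block and an outcome for each. The other tests of the block take their outcomes from their signs at the common zero of the chosen ones.

Given $\zeta$ and $u\in\mathbb R^{D_u}$, a *run* of an example is an output vector obtained by evaluating its tests in order, with either outcome allowed when an unshared test vanishes. A test is *live* if some run uses it. A *contact* is a live unshared test that vanishes at $u$. Since tests are indexed by all earlier outputs, the runs of an example form a tree which forks exactly at its contacts.

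An example is *anchored* if it owns a test of $\zeta$ or has at least two contacts. Otherwise it is *simple* if it has one contact, and *loose* if it has none. A contact is called anchored or simple according to its example.

**DEFINITION 4.3.** The pair $(\zeta,u)$ is a *vertex* of $S$ if the tests of $\zeta$ are live tests of examples of $S$, and the examples of $S$ have $D_u$ contacts in all. It is *good* if every loose example of $S$ accepts and every simple example has one accepting and one rejecting run.

At a vertex, each unshared block $i$ has exactly $n_i$ contacts and no other vanishing test. At most $D$ examples are not loose, and all examples outside $S$ are loose.

At a good vertex, orient each simple contact so that its accepting side is positive. Expanding in the contacts, write $\phi=\phi(u)+\sum_\ell\lambda_\ell\,\ell$. Every $\lambda_\ell$ is nonzero, by the choice of $\phi$.

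**DEFINITION 4.4.** A *marked vertex* $\theta=(\zeta,u,\omega,F)$ is a good vertex with a sign $\omega=\pm1$ and a set $F$ of simple contacts, such that $\omega\lambda_\ell>0$ for every simple contact $\ell\notin F$. Its *rank* is $2r+|F|$, where $r$ is the number of simple contacts. An example is *held* if it is anchored or has its contact in $F$.

Let $V_\rho(S)$ count the marked vertices of $S$ of rank at most $\rho$, so that $V_\rho=0$ for $\rho<0$. Put

$$V_\rho(m)=\max_{|S|\leqslant m}V_\rho(S),\qquad R_\rho(S)=\sum_{t\geqslant1}(4D)^tV_{\rho-2t}(S).$$

The plan is to show that, with exceptions controlled by lower ranks, at most $\kappa$ examples are held and any other example can be deleted without loss. The first lemma is the source of the factor one half.

**LEMMA 4.5.** *At most $(D+1)V_{\rho-1}(S)$ marked vertices of $S$ of rank at most $\rho$ have more than $\kappa$ held examples.*

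*Proof.* At most $D_s+(D_u-r)/2+|F|$ examples are held, so such a vertex has $|F|>r/2$. If some $\ell\in F$ has $\omega\lambda_\ell>0$, remove it from $F$. Otherwise reverse $\omega$ and replace $F$ by its complement among the simple contacts. In either case the result is a marked vertex of lower rank, and each arises at most $D+1$ times. ∎

For a marked vertex $\theta$ of $S$, keep $\zeta$ fixed and define its *region* $G\subseteq\mathbb R^{D_u}$ as the set of points $q$ such that

- every run at $u$ of a held example is still a run at $q$, and
- every other example of $S$ has an accepting run at $q$.

This is a finite union of polytopes. Let $Z$ be the set of points of $G$ at which $S$ has an anchored contact that is not an anchored contact at $u$. Being a contact is a closed condition, so $Z$ is closed. Note that $u\notin Z$.

For $q\in G$, extend the contacts of $S$ at $q$ to affine coordinates with origin $q$. Let $U$ be an open box about $q$ in these coordinates, so small that every test not vanishing at $q$ keeps its sign. These choices are to depend only on $S$, $\zeta$ and $q$.

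**LEMMA 4.6.** *We have $G\cap U=(\Gamma_1\times\Gamma_2)\cap U$, where the factors are as follows.*

(a) *$\Gamma_1$ lies in the coordinates of the anchored contacts at $q$. It contains $0$, and membership depends only on the signs $(-,0,+)$ of the coordinates. If $q\notin Z$ then $\Gamma_1=\{0\}$.*

(b) *$\Gamma_2$ has one factor for each other coordinate. The factor is $\{0\}$ for a member of $F$, the closed accepting half-line for any other simple contact with just one accepting run, and a whole line in the remaining cases.*

*Proof.* The runs at a point of $U$ are those runs at $q$ that agree with the signs which the contacts at $q$ take there. Hence each example constrains only the signs of its own contacts. The contacts at $u$ of held examples remain contacts throughout $G$, which gives (a). A held example that is simple at $q$ therefore has its original two runs and its contact in $F$. Every example that is not held has an accepting run at $q$. This gives (b). ∎

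In particular, $u$ is a strict local minimum of $\omega\phi$ on $G$, and $G$ is locally convex outside $Z$.

### 4.3. *Two Ways of Moving a Vertex*

Each of the next two lemmas sends $\theta$ to a marked vertex $\theta'$ with the same $\zeta$ and $\omega$. The runs of held examples survive, and the new set $F'$ consists of the members of $F$ that remain simple. Call an anchored contact of $\theta'$ *new* if it was not an anchored contact of $\theta$. If there are $t$ new contacts, then $r$ falls by $t$ and the rank by at least $2t$.

A *record* lists the new contacts, and tags each either as a member of $F$ or with one of three signs. Given $\theta'$ and $t$ there are at most $(4D)^t$ records. Together with $\theta'$, the record determines $F$, the anchored contacts of $\theta$, and hence the held examples of $\theta$.

Call $\theta$ *open* if the connected component of $u$ in $G$ meets $Z$.

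**LEMMA 4.7.** *For any choice of accepting vectors, $S$ has at most $R_\rho(S)$ open marked vertices of rank at most $\rho$.*

*Proof.* By symmetry take $\omega=1$. For $b\geqslant\phi(u)$, let $G_b$ be the component of $u$ in $G\cap\{\phi\leqslant b\}$. A nested intersection of compact connected sets is connected, so there is a least $\beta$ for which $G_\beta$ meets $Z$. Since $G_{\phi(u)}=\{u\}$, we have $\beta>\phi(u)$.

By (F4), $G_b$ is convex for $b<\beta$. The union $K=\bigcup_{b<\beta}G_b$ misses $Z$, and contains every closed segment in $G\cap\{\phi<\beta\}$ that meets it.

We claim that the closure $\overline K$ meets $Z$. Suppose not. For each $q\in\overline K$ the set $G\cap U$ is then convex and meets $K$. Joining its points to a point of $K$ by segments shows that $G\cap U\cap\{\phi\leqslant\beta\}\subseteq\overline K$. So $\overline K$ is open and closed in $G_\beta$ and therefore equals it, contradicting the choice of $\beta$.

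Choose $q\in\overline K\cap Z$ and $q_0\in K\cap U$. Consider a point of $U$ of the form $(0,z)$ with $z\in\Gamma_2$. It lies in $Z$, because the examples anchored at $q$ have the same runs there. By Lemma 4.6 the segment joining it to $q_0$ lies in $G$. As the point is not in $K$, it satisfies $\phi\geqslant\beta$. Thus $\phi(q)=\beta$, and $q$ minimises $\phi$ on $\{0\}\times\Gamma_2$.

It follows that $\Gamma_2$ has no whole line among its factors. Otherwise $\phi$ would be constant on the span of these lines, which is a flat defined by tests. So $q$ has $D_u$ contacts, and each simple contact outside $F$ has just one accepting run and a positive coefficient. Simple contacts in $F$ retain their two runs, and loose examples accept. Hence $q$ gives a marked vertex $\theta'$ of $S$, with $t\geqslant1$. In the record, tag each new contact outside $F$ with its sign at $q_0$.

It remains to show that $\theta'$ and the record determine $\theta$. Since $q_0\notin Z$, the held examples have the same runs at $q_0$ as at $u$. These runs are determined by the signs at $q_0$ of their contacts at $q$, and those signs are either recorded or zero. So $G$ is determined, as is $\beta=\phi(q)$.

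If two marked vertices have the same image and record, their points $q_0$ have the same signs in the anchored coordinates. These points are then joined by a segment in $G\cap\{\phi<\beta\}$, so the two sets $G_b$ coincide for some $b<\beta$. A linear function has at most one strict local minimum on a convex set, so the two marked vertices are equal. ∎

**LEMMA 4.8.** *Let $x\in S$. The number of marked vertices of $S$ of rank at most $\rho$ at which $x$ is not held is at most*

$$V_\rho(S-x)+2D\,R_\rho(S^x).$$

*Proof.* If $x$ is loose, $\theta$ is itself a marked vertex of $S-x$, at which $x$ accepts. Suppose then that $x$ is simple, with contact $\ell\notin F$ in block $j$.

*The move.* Call an example *guarded* if it is held or has a contact outside block $j$. Let $P$ be the set of points, agreeing with $u$ outside block $j$, at which all runs of guarded examples survive and every other example of $S-x$ has an accepting run.

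An unguarded example has no vanishing test in another block. Since $C_j$ is a single node, the example uses at most one test of block $j$, and its verdict depends only on the outcome of that test. It therefore imposes either a closed halfspace or no condition. Survival of a run is also a system of linear inequalities. Hence $P$ is a polytope. Let $u'$ be its vertex minimising $\omega\phi$.

The convex set $P\cap\{\ell\geqslant0\}$ lies in $G$, so $u$ is its unique minimiser. Decreasing $\ell$ slightly, with the other contacts kept at zero, stays in $P$ and decreases $\omega\phi$. Therefore $\ell(u')<0$, and $x$ is loose and rejects at $u'$.

Exactly $n_j$ of the tests defining $P$ vanish at $u'$, and they are live. The other contacts and the tests of $\zeta$ remain live, as their owners are guarded. So $(\zeta,u')$ is a vertex of $S-x$, and its loose examples in $S-x$ accept.

A guarded example that is simple at $u'$ has its old contact and its old two runs. That contact is either in $F$, or lies outside block $j$ and keeps its coefficient. The contact of an unguarded simple example bounds a halfspace defining $P$. It thus has just one accepting run, and its coefficient has the required sign by the minimality of $u'$. We obtain a marked vertex $\theta'$ of $S-x$, which is also a marked vertex of $S^x$. In the record, tag each new contact outside $F$ with its sign at $u$.

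*Reversing the move.* Given $j$, $\theta'$ and the record, we know the guarded examples. Their runs at $u$ form a subtree of their runs at $u'$. This subtree is selected by the signs at $u$ of their contacts at $u'$, which are recorded or zero. So $P$ is determined. The test $\ell$ is the one used by $x$ in block $j$ at $u'$, and $u$ is the minimiser on $P\cap\{\ell\geqslant0\}$.

Thus each $\theta'$ arises at most $D(4D)^t$ times with $t$ new contacts. The moves with $t\geqslant1$ account for at most $DR_\rho(S^x)$ marked vertices. By Lemma 4.7, so do the moves with $t=0$ for which $\theta'$ is open as a marked vertex of $S^x$.

*The remaining moves are injective.* Suppose that $\theta'$ is not open in $S^x$, and arises with $t=0$ from two marked vertices, at points $u^1$ and $u^2$. By the reversal just described, the two moves are in different blocks $i$ and $j$.

As $t=0$, the held examples and their runs are unchanged by the moves. Each segment from $u'$ to $u^1$ or $u^2$ lies in the corresponding set $P\cap\{\ell\leqslant0\}$, and so in the region of $\theta'$ for $S^x$. Hence the component $K$ of $u'$ in that region contains $u^1$ and $u^2$.

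By (F4), $K$ is convex, and so is the intersection of its tangent cones. By Lemma 4.6 these cones are defined by conditions each involving a single block. Therefore $K$ contains the point that agrees with $u^1$ in block $i$ and with $u^2$ elsewhere. At this point the run of $x$ at $u'$ is still a run, and its tests in blocks $i$ and $j$ both vanish. So $x$ is anchored there, and $\theta'$ is open, a contradiction.

These moves end at marked vertices of $S-x$ at which $x$ rejects. Together with the case where $x$ is loose, they therefore account for at most $V_\rho(S-x)$ marked vertices. ∎

### 4.4. *The Recurrence*

**LEMMA 4.9.** *If $|S|=m$ then $\sum_{x\in S}V_\rho(S^x)\leqslant8D\,V_{\rho+1}(m)$.*

*Proof.* A marked vertex of $S^x$ at which $x$ is not loose gives a marked vertex of $S$, once the contact of $x$, if simple, is put into $F$. The rank rises by at most one, and each marked vertex of $S$ arises at most $2D$ times.

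If $x$ is loose, it is the only loose example of $S$ that rejects, so the vertex determines $x$. Retain each example of $S$ independently with probability $D/(D+1)$. With probability at least $1/(e(D+1))$, the example $x$ is dropped and all examples that are not loose are retained. We then have a marked vertex of the subsample. So this case contributes at most $e(D+1)V_\rho(m)\leqslant6DV_\rho(m)$. ∎

*Proof of Proposition 4.2.* Let $|S|=m>D$. Count the pairs $(\theta,x)$ in which $\theta$ has rank at most $\rho$ and $x$ is not held. No marked vertex has more than $D$ held examples, so by Lemma 4.5 there are at least $(m-\kappa)V_\rho(S)-2D^2V_{\rho-1}(S)$ pairs. Lemmas 4.8 and 4.9 now give

$$(m-\kappa)V_\rho(m)\leqslant mV_\rho(m-1)+2D^2V_{\rho-1}(m)+16D^2\sum_{t\geqslant1}(4D)^tV_{\rho-2t+1}(m).\tag{2}$$

(If the maximum defining $V_\rho(m)$ is attained by a smaller sample, (2) is immediate.)

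For the initial value let $|S|\leqslant D$. At a vertex the non-boundary examples have at most $2D$ runs in all. So block $i$ has at most $2D|C_i|+n_i+1\leqslant4D|C_i|$ live tests, and these are determined by the earlier blocks. Choosing $n_i$ of them block by block, with outcomes in the shared blocks, and then choosing $\omega$ and $F$, we find

$$V_\rho(D)\leqslant A:=2(8D)^DN^{D_s}.$$

Let $a_\rho$ be the maximum of $V_\rho(m)/\binom m\kappa$ over $D\leqslant m\leqslant M$. Divide (2) by $(m-\kappa)\binom m\kappa=m\binom{m-1}\kappa$ and sum over $m$. This gives

$$a_\rho\leqslant A+\log(eM)\Big[2D^2a_{\rho-1}+16D^2\sum_{t\geqslant1}(4D)^ta_{\rho-2t+1}\Big].$$

Put $\Lambda=70D^3\log(eM)$. Then $a_\rho\leqslant A\Lambda^\rho$ by induction on $\rho$: the bracket is zero for $\rho=0$, and at most $67D^3A\Lambda^{\rho-1}$ for $\rho\geqslant1$. Every good vertex has a marking, of rank at most $3D$. So no sample has more than $A\Lambda^{3D}M^\kappa$ good vertices.

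It remains to pass from vertices to error sets. Given an error set $E$, consider all choices of a parameter in $\mathbb R^D$, together with an output vector for each example, such that the vectors obey the signs of the tests they use and exactly the members of $E$ reject. A vanishing test may have either outcome. For fixed vectors, the admissible parameters form a product of polytopes. Minimise a generic linear function over all the choices. At the minimum, $n_i$ of the tests used vanish in each block $i$. This gives a vertex of the full sample, the outcomes in $\zeta$ being read from the chosen vectors.

The two runs of each simple example at this vertex have different verdicts. Otherwise either run could be chosen, and we could move in both directions along the line on which the other $D-1$ tests vanish, contrary to minimality.

The vertex determines which loose examples lie in $E$, so it arises from at most $2^D$ error sets. Now retain each example independently with probability $p$. With probability at least $p^D(1-p)^{|E|}$, all examples that are not loose are retained and all loose members of $E$ are dropped. The vertex is then good for the subsample. Taking expectations,

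$$\sum_E(1-p)^{|E|}\leqslant(2/p)^DA\Lambda^{3D}M^\kappa .$$

Since $16\cdot70^3<5^{10}$, the proposition follows. ∎

## 5. PROOF OF MAIN RESULTS

*Proof of Theorem 2.3.* Put $y=\varepsilon m$, $R=(L+18D)/\psi$ and $y_0=(L+36D\log R)/\psi$. By hypothesis $y\geqslant y_0$, so $y$ is at least each of $36D$, $1/\gamma$ and $\log(1/\varepsilon)$. In Theorem 3.1, with $M=mT$, we therefore have

$$T\leqslant2y,\qquad M\leqslant2y^2/\varepsilon,\qquad\log(eM)\leqslant2y,\qquad1/p\leqslant8y^3 .$$

By Theorem 4.1 and $\kappa\leqslant D$, the probability of failure is at most

$$4e^2\,2^nN^{D_s}\varepsilon^{-\kappa}\big(128(5D)^{10}y^8\big)^De^{-\psi y}\leqslant\delta\,e^{L}y^{18D}e^{-\psi y}.$$

The right side decreases for $y\geqslant y_0$. Also $y_0\leqslant2R\log R\leqslant R^2$, so $\psi y_0\geqslant L+18D\log y_0$. Hence the right side is at most $\delta$. ∎

The lower bounds below use finitely many real input vectors. An affine change of scale moves them into $[0,1]$ if desired.

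*Proof of Theorem 2.4.* If a class receives no connection from a non-threshold input, its vectors $a$ range over a finite set. Its weights then define only finitely many functions. Fix these functions, and the signs of the remaining thresholds. What is left is a test system on the classes counted by $\kappa^*$, or a single hypothesis if there are none. By Proposition 4.2,

$$B_{\mathcal N}(M,p)=O\big(M^{\kappa^*}p^{-D}\log^{3D}(eM)\big).$$

Fix $0<\eta<1$. For $y=\varepsilon m\geqslant(\kappa^*+\eta)\psi^{-1}\log(1/\varepsilon)$, Theorem 3.1 bounds the probability of failure by $\varepsilon^{-\kappa^*}y^{O(1)}e^{-\psi y}$. This tends to zero uniformly in such $y$, which proves the upper bound.

For the lower bound we embed a coupon-collecting problem, as in Auer and Ortner (2007). Let $\mathcal N$ be layered with $\kappa^*\geqslant1$, and put $Q=\lceil1/\varepsilon\rceil-1$. Divide $1,\dots,\kappa^*Q$ into $\kappa^*$ consecutive groups of size $Q$. Write $\mu_d(t)=(t,t^2,\dots,t^d)$. For $t$ in group $l$, let $x_t$ be the input which presents $\mu_d(t)$ to the unshared nodes, and presents

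$$\mu_{d'}\big(t+(-1)^l/3\big)\quad\text{and}\quad\mu_{d'}\big(t-(-1)^l/3\big)$$

in two fixed disjoint windows. All its other coordinates are zero.

We claim that, for any choice of one $t_l$ from each group, some state outputs $1$ on the points $x_{t_l}$ and $0$ on the other $x_t$.

Distribute the numbers $t_l\pm1/3$, for $l\leqslant\lfloor dk/2\rfloor$, among the $k$ unshared nodes in consecutive batches of at most $d$. Give each node a polynomial with its batch as simple roots, increasing at the roots $t_l-1/3$ and decreasing at the roots $t_l+1/3$. This is possible because the two kinds alternate. The sum of the outputs of these nodes is a constant plus the indicator of these $t_l$.

Give each filter $d'$ consecutive remaining groups, and a polynomial with simple roots at their $t_l$, increasing for even $l$ and decreasing for odd $l$. Its output on the first window minus its output on the second is $1$ at these $t_l$ and $0$ at every other $t$. One node in the next layer can add these contributions and apply a threshold, and later layers can copy the result. This proves the claim.

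Take the uniform distribution on the $x_t$ and the target $0$. Each of the states just constructed has error $1/Q>\varepsilon$. Let

$$m=\lfloor(1-\eta)\kappa^*(\psi\varepsilon)^{-1}\log(1/\varepsilon)\rfloor.$$

The number of occurrences of a given point is binomial, with mean $\lambda\sim(1-\eta)\psi^{-1}\log(1/\varepsilon)$. By Stirling's formula it equals $\lfloor(1-\gamma)\varepsilon m/\kappa^*\rfloor$ with probability $e^{-(\psi+o(1))\lambda}=\varepsilon^{1-\eta+o(1)}$. By (F3), the probability that all points of a given group occur more often than this is at most $(1-\varepsilon^{1-\eta+o(1)})^Q$, which tends to zero. So with probability tending to one, some state of error greater than $\varepsilon$ misclassifies at most $(1-\gamma)\varepsilon m$ examples. ∎

The last proof uses a labelling that the network cannot compute but can miss by any one of many single points. This device is due to Daniely and Shalev-Shwartz (2014), and is the hollow star of Bousquet *et al.* (2020). We must build $\lfloor dk/2\rfloor$ independent copies of it inside one network.

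*Proof of Theorem 2.5.* Write $\kappa^*=\lfloor dk/2\rfloor$.

*The construction.* Take $\lceil dk/2\rceil$ points in general position in $\mathbb R^d$, and form subsets $P_1,\dots,P_k$ as follows. Give each two cyclically adjacent sets $\lfloor d/2\rfloor$ common points. If $d$ is odd, give the pairs $(P_1,P_2),(P_3,P_4),\dots$ one more common point each, and give an unpaired last set a point of its own. The $P_j$ are distinct sets of size $d$. Exactly $\kappa^*$ points, the *sites*, lie in two of them. Let $f_j$ be an affine function whose zero set is the hyperplane $\Pi_j$ spanned by $P_j$. It vanishes at none of the other chosen points.

Let $Q\geqslant9$, and let $\xi>0$ be small in terms of $Q$. For a site $z\in P_i\cap P_j$, $i<j$, choose vectors $v,v'$ so that the point $z(a,b)=z+\xi(av+bv')$ has $f_i=\xi a$ and $f_j=\xi b$. The *ladder* at $z$ consists of the points

$$z(s,b_s),\qquad b_s=s-2(-1)^s,\qquad s=1,\dots,Q.$$

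Label them all with the parity of the number of $l\ne i,j$ for which $f_l(z)>0$. Give the opposite label to the two *end points* $z(5/2,Q+3)$ and $z(Q-3/2,-1)$. These $Q+2$ points have distinct coordinates $a$ and distinct coordinates $b$.

On each $\Pi_j$ choose also $dk$ points, lying on no other $\Pi_l$, any $d$ of which span $\Pi_j$. Replace each by a pair of points at distance $\sqrt\xi$ from it on either side of $\Pi_j$. Label these by the parity of the number of positive $f_l$, so that the members of a pair have different labels. The pairs and the end points form the *frame*, which has $J=2dk^2+2\kappa^*$ points.

*Claim 1. Given $s_z\in\{5,\dots,Q-4\}$ for each site, some state agrees with all the labels except at the ladder points numbered $s_z$.*

Write $s=s_z$. Put $(\alpha,\beta)=(s-3/2,s-1/2)$ if $s$ is even, and $(\alpha,\beta)=(s+3/2,s+1/2)$ if $s$ is odd. The conditions $a>\alpha$ and $b>\beta$ then agree at every ladder point except number $s$, and disagree at both end points.

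As each $P_j$ is affinely independent, there are affine functions $g_j$, not depending on $\xi$, with $g_i(z)=\alpha$ and $g_j(z)=\beta$ at every site. Let the first layer use the functions $f_j-\xi g_j$. At $z(a,b)$ the two relevant functions equal $\xi(a-\alpha+O(\xi))$ and $\xi(b-\beta+O(\xi))$. All other signs, including those on the pairs, are unchanged for small $\xi$.

Let node $l\leqslant k$ of the second layer test whether at least $l$ nodes of the first layer fire. The alternating sum of these outputs is the parity of the first layer, which the next layer computes. This state proves the claim.

*Claim 2. For small $\xi$, a state that agrees with the labels on the frame disagrees somewhere on each ladder.*

Otherwise there are states, for a sequence $\xi\to0$, that agree on the frame and on the ladder at a fixed site $z$. Normalise the affine functions of the first layer to have unit coefficient vectors, a zero function being replaced by $-1$. Pass to a subsequence on which they converge.

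Every pair is separated by a node of the first layer, so some limit function vanishes at its midpoint. For each $j$, one of the $k$ limits thus vanishes at $d$ of the $dk$ points on $\Pi_j$, and is a nonzero multiple of $f_j$. The $\Pi_j$ are distinct, so this accounts for all $k$ nodes.

Hence, for small $\xi$, all but two nodes are constant on the $Q+2$ points at $z$. The affine functions of those two order the points by $a$ and by $b$ respectively, up to reversal. The output therefore depends only on comparisons $a>\alpha$ and $b>\beta$, where we may take $\alpha,\beta$ different from all the coordinates. We show that some ladder point gives the same comparisons as an end point, which is a contradiction.

If $\alpha<5/2$ or $\alpha>Q-3/2$, ladder point $5$ and both end points are on the same side of $\alpha$. It is also on the same side of $\beta$ as one of them. In the remaining case let $s$ be the largest odd integer below $\alpha$ and $s'$ the smallest even integer above it. Both lie in $\{1,\dots,Q\}$, and $b_s>\alpha>b_{s'}$. Either $\beta<b_s$, and point $s$ matches the first end point, or $\beta>b_{s'}$, and point $s'$ matches the second. This proves the claim.

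*The distribution.* Put $Q=\lfloor1/\varepsilon\rfloor-2J$. Choose the $s_z$ independently and uniformly, and take the state of Claim 1 as target. Give each frame point mass $2\varepsilon$. Spread the remaining mass evenly over the $\kappa^*(Q-1)$ ladder points other than the $s_z$. Each of these has mass greater than $\varepsilon/\kappa^*$, and asymptotic to it.

A state of error at most $\varepsilon$ must agree with the labels on the frame. By Claim 2 it disagrees on every ladder, so on some ladder its only disagreement is at $s_z$.

Given the sample, $s_z$ is uniform on the $U_z$ numbers in $\{5,\dots,Q-4\}$ whose ladder points have not been seen. The algorithm therefore succeeds with probability at most $\sum_z\mathbb E(1/U_z)$. For a fixed target, each ladder point is unseen with probability at least $\varepsilon^{1-\eta+o(1)}$, so $\mathbb EU_z\to\infty$. By (F3) the variance of $U_z$ is at most its mean. Hence $\mathbb E(1/U_z)\to0$, and some choice of the $s_z$ gives the required target and distribution. ∎

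## 6. CONCLUSION

Bounds based on the growth function treat shared and unshared weights alike. We have shown that at high accuracy they differ by a factor of two. An example consults an unshared node only once, so it imposes a convex constraint on the weights of that node. A shared class can be consulted twice, and the convexity is then lost. The resulting coefficient is exact for all layered networks, and for the perceptrons of Theorem 2.5 it cannot be lowered by any choice of training algorithm.

Three questions remain. Our results are sharp for a fixed network as $\varepsilon\to0$, and we do not know the sharp bound when the network grows as a power of $1/\varepsilon$. We have not determined the coefficient for every pattern of connections. Finally, for perceptrons with one hidden layer Theorem 2.4 settles the worst consistent learner, but the best training algorithm may have a smaller coefficient.
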